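# The Quantum Query Complexity of Beam Search Decoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beam search decodes a sequence of $n$ tokens by keeping the $B$ best hypotheses after each token, at a cost of $nB$ decoder steps. Existing quantum decoders obtain their speedup by pruning only once, at the end. We ask whether beam search itself, which prunes after every token, has a quantum speedup.

We allow the width to vary between $B$ and $B+s$. For $1\le s\le B$ and $n$ at least polylogarithmic in $B$, we show that the worst-case quantum query complexity is
$$\tilde\Theta\big(nB\cdot\min\{1,\ n/\sqrt s\}\big).$$
The speedup thus depends on the slack $s$ and not on the width. There is none until $s$ reaches about $n^2$.

The lower bound holds for independent power law tokens, and for the easier task of finding any accepted string. The matching algorithm uses a tree size estimator whose dependence on the precision is $\epsilon^{-1/2}$, improving the known $\epsilon^{-3/2}$. We also settle the complexity of pruning by a score margin.

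## 1 Background and Context

Speech recognisers, parsers and generative language models all search a tree of partial outputs that is too large to traverse. Beam search explores this tree one level at a time, and discards all but the best few hypotheses on each level [STN94].

Bausch, Subramanian and Piddock [BSP19] proposed a quantum counterpart. They prepare a superposition over all complete parses, suppress those below one probability threshold, and run maximum finding on the rest. Their cost, counted in calls to the state preparation, scales as the square root of the number of retained hypotheses. Preparing the state requires a sampler for the whole language, whereas beam search only needs to advance the decoder by one token. This leaves open whether the classical procedure can be accelerated from its own primitive.

There is good reason to expect so. If the cutoff score of every level were known, the surviving hypotheses would form a locally recognisable tree of size $nB$. Quantum backtracking [Mon18] searches such a tree with $\tilde O(n\sqrt B)$ queries. Exact cutoffs should be expensive, since exact medians are, but approximate medians are cheap [NW99]. Quantum branch-and-bound [Mon20] already finds a single approximate cutoff, using the tree size estimator of Ambainis and Kokainis [AK17]. One might hope to find all $n$ cutoffs at similar cost, by carrying the beam in superposition from one level to the next.

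We show that this is impossible. Hypotheses can signal to each other by crowding the beam, and this lets a decoder pose many consecutive search problems over the same hypotheses. A quantum algorithm can then do no better than to rebuild its superposition from the root for each problem, or to compute the whole beam classically. To our knowledge, this is the first quantum lower bound for beam search beyond the cost of one tree search.

Our algorithm applies the strategy of [Mon20] at each level. With the estimator of [AK17] it would lose a factor $B/s$, so we construct a more precise one. The idea of handling heavy items classically and estimating the remainder comes from the summation algorithm of [AGN24]. Heavy subtrees also appear in [AK17], for formula evaluation.

Our lower bound combines a hybrid argument [BBBV97] with Fourier degree as a measure of what an algorithm knows [BBC+01, Zha19]. Its new ingredient is an expansion of the state that handles many rounds of search over shared data. A final direct sum step uses Las Vegas query complexity [BY23, BJY24].

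## 2 Main Results

Let $\Sigma$ be an alphabet of constant size $R\ge2$. A *decoder* assigns to each string $x$ of length less than $n$ a list of weights $p(a|x)\ge0$, $a\in\Sigma$, with sum at most one. A *query* returns this list for one $x$, so it represents one decoder step. Quantum algorithms may query in superposition. All algorithms must succeed with probability at least $2/3$.

The weight of a string is $p(x)=\prod_t p(x_t|x_1\cdots x_{t-1})$, and $x$ is *viable* if $p(x)>0$. Strings of equal length are ranked by decreasing weight, with ties broken lexicographically.

The setting of [BSP19] is the special case of *power law input* with exponent $k>0$. There the $r$-th token of the alphabet has a fixed probability proportional to $r^{-k}$. The weight $p(a|x)$ is the probability of $a$ if the decoder permits $a$ after $x$, and zero otherwise.

A *$(B,s)$-run* is a sequence of beams $S_0,\dots,S_n$, where $S_0$ contains only the empty string. The *candidates* $C_t$ are the viable one-token extensions of $S_{t-1}$. The beam $S_t$ consists of the top-ranked candidates, and its size may be any number with
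$$\min\{B,|C_t|\}\le|S_t|\le B+s .$$
Ordinary beam search is the case $s=0$. Throughout, we write
$$\sigma=\min\{s+1,B\},\qquad \Lambda=\log_2\big(n(B+s)\big),$$
and a tilde hides powers of $\Lambda$.

> **Beam Search Parse**
>
> **Input:** A decoder, a width $B$ and a slack $s$.
>
> **Question:** For some $(B,s)$-run, return the top-ranked element of $S_n$, or report that $S_n$ is empty.

Classically, $nB$ queries suffice.

**Theorem 1.** *There is a quantum algorithm answering Beam Search Parse with $\tilde O(n^2B/\sqrt\sigma)$ queries.*

A user may only want an answer as good as that of beam search, however it is obtained. We therefore prove the lower bound for a weaker task.

> **Viable Parse**
>
> **Input:** A decoder, a width $B$ and a slack $s$.
>
> **Promise:** Every $(B,s)$-run has $S_n\neq\emptyset$.
>
> **Question:** Return any viable string of length $n$.

**Theorem 2.** *There is a constant $C$ such that the following holds for $B\ge8$, $s\ge0$ and $n\ge C\Lambda^2$. For power law input with any exponent $k>0$, Viable Parse requires*
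$$\Omega\left(nB\cdot\min\left\{1,\ \frac{n}{\Lambda^2\sqrt\sigma}\right\}\right)$$
*quantum queries, and $\Omega(nB)$ randomised queries.*

An answer to the first problem is an answer to the second, so the bounds match.

**Corollary 3.** *In the range of Theorem 2, both problems have quantum query complexity $\tilde\Theta(nB\min\{1,n/\sqrt\sigma\})$. If $\sigma\le n^2/\Lambda^4$, and in particular for ordinary beam search, it is $\Theta(nB)$.*

Section 5 treats pruning by a score margin. The results compare as follows.

| Pruning rule | Quantum queries |
|---|---|
| Width exactly $B$ | $\Theta(nB)$ |
| Slack $n^2\le s\le B$ | $\tilde\Theta(n^2B/\sqrt s)$ |
| Any width in $[B,2B]$, or a score margin | $\tilde\Theta(\min\{nB,\ n^2\sqrt B\})$ |
| Cutoffs supplied in advance (from [Mon18]) | $\tilde O(n\sqrt B)$ |

## 3 Quantum Beam Search with Slack

### 3.1 Counting and Searching in a Tree

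We store each string with a *label*, which lists the query answers for all its proper prefixes. The label determines the weight of the string and the labels of its ancestors. One more query gives the labels of its children.

In this section, a *tree* is a prefix-closed set of strings of length at most $n$, in which membership can be decided from labels. The following subroutines can be given failure probability $\delta$ at an extra cost factor polylogarithmic in $1/\delta$.

**Lemma 4.** *Let the vertices of a tree have masses $c(v)\ge1$, computable from their labels, with total at most $W$. Let $1/W\le\epsilon\le1$. Each of the following takes $\sqrt{nW/\epsilon}\cdot\operatorname{polylog}(nW)$ queries.*

1. *Estimating, within $\epsilon W$, the mass of a set of vertices that can be recognised from labels.*
2. *Producing a list of labelled vertices that meets a fixed, possibly unknown, set of mass at least $\epsilon W$.*

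*Proof.* See Appendix A. ∎

With $c\equiv1$ this estimates the size of a tree known to have at most $W$ vertices. The error becomes relative if we first halve $W$ until a constant-precision estimate shows that the size is $\Omega(W)$. The corresponding bound of [AK17, Thm. 2] is $O(\sqrt{nW}/\epsilon^{3/2})$.

**Lemma 5.** *In a tree with at most $T$ vertices, the top-ranked vertex at a given depth can be found, or shown not to exist, with $\sqrt{nT}\cdot\operatorname{polylog}(nT)$ queries.*

*Proof.* Within this budget one can detect whether a marked vertex exists, and find it if it is unique [Mon18, Thms. 1 and 2]. Give every string a random tag from a polynomially large range, so that the tags in the tree are distinct with high probability.

Consider the vertices at the given depth that outrank the best one found so far. Binary search with the detection routine gives their least tag, and we then find the unique vertex carrying it. This vertex is uniformly random among those considered. With fresh tags, each repetition halves their number with probability at least $1/2$, as in [DH96]. Hence logarithmically many repetitions suffice. ∎

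### 3.2 The Algorithm

We represent a beam by its *cutoff*, which is either its lowest-ranked member or the instruction to keep all candidates.

```
Algorithm 1: beam search with slack 4 ≤ s ≤ B
for t = 1, ..., n:
    estimate |C_t| within s/8
    if the estimate is at most B + 7s/8:
        cutoff[t] ← keep all
    else:
        draw a list of candidates (Lemma 4) and sort it
        cutoff[t] ← an entry with estimated rank in
                    [B + s/8, B + 7s/8], found by binary search
return the top-ranked element of S_n (Lemma 5)
```

*Proof of Theorem 1.* Reducing $s$ only restricts the allowed runs, so assume $s\le B$. If $s<4$ or $n=1$, run classical beam search. Otherwise run Algorithm 1.

The first $t-1$ cutoffs define the tree $S_0\cup\dots\cup S_{t-1}\cup C_t$. Give mass $n$ to the vertices of $C_t$ and mass $1$ to the others. The total is at most $W=2(R+1)nB$. We apply Lemma 4 with $\epsilon=ns/(8W)$, so each call costs $\tilde O(nB/\sqrt s)$. Part 1 estimates $|C_t|$, or the rank of a given candidate, within $s/8$.

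If we keep all candidates, then $|C_t|\le B+s$, as required. Otherwise $|C_t|>B+3s/4$. The set $I$ of candidates with rank in $[B+s/4,B+3s/4]$ then has mass at least $ns/4\ge\epsilon W$, so the list from part 2 meets $I$.

A pivot whose estimated rank is below $B+s/8$ precedes all of $I$. A pivot whose estimated rank is above $B+7s/8$ follows all of $I$. The binary search therefore never discards an element of $I$, and it stops after $O(\log B)$ estimates. The cutoff it returns has true rank in $[B,B+s]$.

The $n$ levels cost $\tilde O(n^2B/\sqrt s)$ in total, and the last line costs $\tilde O(n\sqrt B)$. A union bound over the subroutine calls completes the proof. ∎

## 4 A Hard Decoder for Power Law Input

We first bound the cost of consecutive searches over shared data. We then build a decoder on which beam search performs such searches.

### 4.1 Relay: Query Bound

> **Relay**
>
> **Input:** *Keys* $x_1,\dots,x_g\in\{0,1\}^L$, distinct indices $i_1,\dots,i_m\in[g]$, and *passwords* $w_1,\dots,w_m\in\{0,1\}^\ell$. The three lists are uniformly random and independent. Put $w_0=0^\ell$.
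>
> **Question:** Find $w_m$.

There are two kinds of query, and either may be null on part of a superposition.

- A *key query* $(i,b)$ applies the phase $(-1)^{x_{i,b}}$.
- A *box query* for round $t\in[m]$ has one of two forms. The form $(t,w,i,x)$ returns $w_t$ if $(w,i,x)=(w_{t-1},i_t,x_{i_t})$, and "no" otherwise. The form $(t,w)$ returns whether $w=w_t$.

One can read all keys with $Lg$ key queries, or run $m$ Grover searches with $O(Lm\sqrt g)$. The next lemma says that nothing does better, even when box queries are almost free.

**Lemma 6.** *Let $1\le m\le\sqrt g$, $L\ge8\ell$ and $K=\lfloor Lm\sqrt g/12800\rfloor$. An algorithm with at most $K$ key queries and $T$ box queries, where $1\le T\le2^{\ell/2}/(240m)$, solves Relay with probability at most $1/64$.*

*Proof.* See Appendix B. ∎

We need a form of this bound that adds up over several instances. The *key load* of an algorithm is the sum, over its key queries, of the squared norm of the part of the state on which the query is not null.

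**Lemma 7.** *Take $m$, $L$ and $K$ as in Lemma 6, and suppose $1\le KT\le2^{\ell/2}/(240m)$. An algorithm that makes $T$ box queries and solves Relay with probability at least $2/3$ has expected key load at least $K/10$.*

*Proof.* See Appendix C. ∎

### 4.2 Signalling through the Beam

Our decoder only ever permits the two most likely tokens, which we call $0$ and $1$, with $0$ the more likely. Among viable strings of equal length, fewer ones therefore means larger weight.

A hypothesis *writes* a bit by appending $01$ or $10$, and it *forks* if both are permitted. A hypothesis with nothing to write appends $01$. These moves preserve equality of weights.

The only move that causes pruning is a *squeeze*. Let $q=\lceil\log_2(B+s)\rceil$. Suppose the beam consists of $N\le B$ hypotheses of equal weight. Each is declared *safe* or *exposed*, and is given a number $h\le B+s$ of *decoys*. The decoder permits the following continuations:

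- $0^{q+2}1^{q+2}$, if the hypothesis is safe;
- $1^{q+2}0^{q+2}$, if it is exposed;
- the decoys $01y$, for the first $h$ strings $y\in\{0,1\}^q$, after which no token is permitted.

Let $D$ be the total number of decoys, and $N_{\rm safe}$ the number of safe hypotheses.

**Lemma 8.** *In every $(B,s)$-run, all safe hypotheses survive the squeeze, and all survivors end with equal weight. If $N+D\le B$, all exposed hypotheses survive. If $N_{\rm safe}+D\ge B+s$, none does.*

*Proof.* During the first $q+2$ tokens there are at most $N$ all-zero continuations, and they outrank everything else. Afterwards there are at most $N$ candidates. So safe hypotheses survive. Every survivor appends exactly $q+2$ ones.

There are never more than $N+D$ candidates, so nothing is pruned if $N+D\le B$.

During the first $q+2$ tokens, an all-one continuation ranks strictly below every safe or decoy continuation. If it is kept throughout, then so are all of those. The beam then reaches size at least $N_{\rm safe}+D+1$, which proves the last claim. ∎

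### 4.3 The Decoder

Let $g=\min\{s+1,\lfloor B/8\rfloor\}$. Let $\nu=2\kappa+1$ be the largest odd integer not exceeding $B/(8g)$. Then $g\le\sigma$ and $B/24\le\nu g\le B/8$. Put
$$h_1=s+2,\qquad h_0=B-\nu g-2-\kappa h_1 .$$
If $\kappa>0$ then $g=s+1$, so $\kappa h_1\le\nu g$. Hence $h_0\ge0$ in all cases. Finally, put
$$L=\lfloor n/4\rfloor,\qquad \ell=\lceil6\log_2(nB)\rceil+18,\qquad m=\min\left\{\lfloor\sqrt g\rfloor,\ \left\lfloor\frac n{16\ell(8q+20)}\right\rfloor\right\}.$$
For large enough $C$ we have $L\ge8\ell$, $m\ge1$ and $K\ge1$. Also $m=\Omega(\min\{\sqrt g,\ n/\Lambda^2\})$.

**Hidden data.** Each *group* $j\in[\nu]$ has its own keys $x^j_1,\dots,x^j_g$ and indices $i^j_1,\dots,i^j_m$, drawn as in Relay. For each $t\in[m]$ and $b\in[4\ell]$, each group also has a one-bit *vote*. The $\nu$ votes at $(t,b)$ are uniform among the vectors with $\kappa$ or $\kappa+1$ ones. All these choices are independent. Let $z_{t,b}$ be the majority of the votes at $(t,b)$, and let $z_t=(z_{t,b})_b$.

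**Names and keys.** The first $2\lceil\log_2(\nu g+1)\rceil$ tokens write one of $\nu g+1$ names. This creates a *reader*, and a *runner* $(j,i)$ for each $j\in[\nu]$ and $i\in[g]$. In the next $2L$ tokens, runner $(j,i)$ may only write the successive bits of $x^j_i$.

**Rounds.** There follow $m$ rounds, and in round $t$ each hypothesis writes a guess for $z_t$. Runner $(j,i)$ is a *voter* in round $t$ if $i=i^j_t$, the key it wrote is $x^j_i$, and (for $t>1$) its previous guess was $z_{t-1}$. For each $b\in[4\ell]$ the round has two stages.

1. The reader forks, guessing $z_{t,b}$. For $e=0$ and then $e=1$, there is a squeeze in which only the reader that guessed $e$ is exposed. That reader has $h_0$ decoys. Each voter whose group's vote at $(t,b)$ differs from $e$ has $h_1$ decoys.
2. Every runner forks, guessing $z_{t,b}$. For $e=0$ and then $e=1$, there is a squeeze in which the runners that guessed $e$ are exposed. The reader has $B+s$ decoys if its own guess differs from $e$.

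There are no other decoys. The rounds use $4\ell m(8q+20)\le n/4$ tokens.

**End.** Hypotheses are padded with zeros to length $n-1$. A last zero is permitted only if the last guess equals $z_m$.

On an arbitrary prefix, the decoder reads off the name, key and guesses, and applies the rule for the current position. It permits nothing if the prefix is syntactically malformed. It need not check earlier tokens, since one forbidden token already makes the weight zero.

**Lemma 9.** *This decoder satisfies the promise of Viable Parse, and every viable string of length $n$ contains $z_m$ as its last guess.*

*Proof.* The second claim is the last rule. For the first, we show by induction that before each stage 1, the beam holds one reader and one copy of each runner, with equal weights and with all keys and guesses correct. In that case each group has exactly one voter. Outside the squeezes there are at most $2\nu g+1\le B$ candidates, so nothing is pruned there.

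Consider stage 1. If $e=z_{t,b}$, then exactly $\kappa$ votes differ from $e$, and
$$N+D\le\nu g+2+h_0+\kappa h_1=B .$$
Otherwise $\kappa+1$ votes differ, and
$$N_{\rm safe}+D\ge\nu g+h_0+(\kappa+1)h_1=B+s .$$
By Lemma 8, exactly the correct reader survives. In stage 2 we then have $D=0$ when the correct runners are exposed, and $D=B+s$ when the incorrect ones are. So exactly the correct runners survive. ∎

### 4.4 Viable Parse: Full Query Bound

*Proof of Theorem 2.* Suppose a quantum algorithm solves Viable Parse with $Q\le nB$ queries, and run it on the random decoder above. Let $\mu_j$ be the total squared norm, over all queries, placed on prefixes that ask for a token of a key in group $j$. For every decoder, $\sum_j\mu_j\le Q$.

Fix $j$. Call $(t,b)$ *free* if the other $2\kappa$ votes there are tied. This happens independently with probability $(\kappa+1)/\nu>1/2$. By Hoeffding's inequality, every round has at least $\ell$ free positions with probability at least $1-me^{-\ell/2}\ge1/2$.

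Condition on data of the other groups for which this holds. Condition also on all votes of group $j$, except those at the first $\ell$ free positions of each round. The remaining votes are independent uniform bits, and each equals the corresponding bit of $z_t$. Call them $w_t\in\{0,1\}^\ell$. All other bits of $z_t$ are now fixed. The keys and indices of group $j$, together with $w_1,\dots,w_m$, form an instance of Relay.

The decoder's answer on any prefix can be obtained from this instance as follows.

- A token of a key in group $j$ needs one key query.
- For a runner of group $j$ in round $t$, we check the fixed bits of its previous guess and make one box query $(t,w,i,x)$. This shows whether it is a voter and, if so, gives its votes.
- Runners of other groups only need a test of their previous guess, and the last token only needs a test of the last guess. Each test takes one box query of the second form.

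All other answers are known. Computing and uncomputing these values simulates the algorithm exactly, with $T=2Q$ box queries and key load at most $2\mu_j$. By Lemma 9, the simulation finds $w_m$ with probability at least $2/3$.

We have $KT\le2(nB)^2\le2^{\ell/2}/(240m)$, so Lemma 7 applies. The conditional expectation of $\mu_j$ is at least $K/20$, and hence $\mathbb E\mu_j\ge K/40$. Summing over $j$ gives
$$Q\ge\frac{\nu K}{40}=\Omega\left(nB\,\frac m{\sqrt g}\right)=\Omega\left(nB\min\left\{1,\frac n{\Lambda^2\sqrt\sigma}\right\}\right).$$

For the randomised bound, use $B$ runners with random $L$-bit keys, no reader and no rounds. Permit the last token only for one random runner $i^*$ with its correct key. Nothing is ever pruned, so the promise holds. Each query either reveals a key bit or tests a pair of a name and a key. We treat the output as one more test.

Run a deterministic algorithm with $Q\le BL/8$ queries, answering all tests negatively. This execution is independent of $i^*$, and it agrees with the true one until a test succeeds. It reads more than half the bits of at most $B/4$ keys. A test of any other key guesses it with probability at most $2^{-L/2}$. The success probability is thus at most $1/4+(Q+1)2^{-L/2}<2/3$. Averaging extends this to randomised algorithms. ∎

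## 5 Pruning by a Score Margin

Speech decoders often keep every candidate whose weight is within a factor $\Delta$ of the best candidate [STN94]. This rule involves no counting, but it meets the same obstruction.

**Theorem 10.** *Fix $k>0$ and $\Delta\ge2^k$. Let $B\ge8$ and $n\ge C'\log^2(nB)$, for a large enough constant $C'$. Suppose margin pruning is promised to keep at most $B$ hypotheses per level. Then finding the top-ranked element of its final beam has quantum query complexity $\tilde\Theta(\min\{nB,n^2\sqrt B\})$. The lower bound holds for power law input with exponent $k$.*

*Proof.* The best candidate of a level determines its cutoff. Applying Lemma 5 at each level costs $\tilde O(n^2\sqrt B)$ in total, and the classical algorithm costs $nB$.

For the lower bound, let $d=\lfloor(\log_2\Delta)/k\rfloor\ge1$. A candidate is kept exactly when it has at most $d$ more ones than the best candidate. Use the decoder of Section 4.3 with $s=B$, so that $\nu=1$. Set $h_0=0$, and replace every other positive number of decoys by one.

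In a squeeze, a decoy now appends $0^{d+1}$ and stops. A safe hypothesis appends $0^d1$ and then $1^d0$. An exposed one appends $1^{d+1}$ and then $0^{d+1}$. Safe hypotheses always survive, and exposed ones survive exactly when there is no decoy.

Lemma 9 follows as before, and at most $2g+2\le B$ hypotheses are ever kept. Squeezes now have constant length, so the rounds still fit after reducing $m$ by at most a constant factor. The argument of Section 4.4 applies unchanged. ∎

## 6 Summary and Conclusions

We have determined the quantum query complexity of beam search up to logarithmic factors. With slack $s\le B$, the best possible speedup is a factor of about $\max\{1,\sqrt s/n\}$. For the 500-token sequences considered in [BSP19], and ignoring constants and logarithms, a worst-case advantage starts only at a slack of $2.5\times10^5$ hypotheses.

This is consistent with [BSP19], where the cost is counted in preparations of a superposition over complete parses. One measurement of that state solves Viable Parse. Theorem 2 therefore also bounds the cost of preparing the state from decoder steps.

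Our results concern worst-case decoders and charge one query per token. They do not bound gate counts, and they do not cover an oracle that returns the total weight of a prefix at unit cost. Decoders with known structure may allow larger speedups.

## A Counting and Searching in a Tree

We prove Lemma 4 using two known results.

- For a reversible ergodic chain $P$ with stationary distribution $\pi$, let $|\pi\rangle=\sum_{u,v}\sqrt{\pi(u)P(u,v)}\,|u,v\rangle$. If $P$ has eigenvalue gap at least $\gamma$, then $O(\gamma^{-1/2}\log(1/\delta))$ quantum walk steps implement the reflection about $|\pi\rangle$ with error $\delta$, on the span of the states $\sum_v\sqrt{P(u,v)}\,|u,v\rangle$ [MNRS11, Thm. 6].
- One copy of $|\pi\rangle$ and $O(1/\epsilon)$ reflections suffice to estimate the probability $\pi(A)$ of a recognisable set within $\epsilon$, with probability at least $8/\pi^2$ [BHMT02, Thm. 12]. Taking medians reduces the failure probability.

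*Proof of Lemma 4.* We maintain a subtree $H$ containing the root, all of whose vertices have been queried classically. Call the components of its complement *branches*, and suppose each branch has mass at most $\mu$. If there are no branches, the whole tree is known and we are done.

**The walk.** Contract $H$ to a single vertex $o$, and set $c(o)=W$. For adjacent vertices put
$$P(u,v)=\frac1{2(R+1)c(u)},$$
and assign the remaining probability to self-loops. Each self-loop has probability at least $1/2$, since $o$ has at most $W$ neighbours and other vertices have at most $R+1$. The chain is reversible, with $\pi(v)=c(v)/Z$ for some $Z\in[W,2W]$. A walk step costs $O(1)$ queries.

For a real function $f$, apply Cauchy–Schwarz along the path from $o$ to each vertex. Each edge lies on the paths of one branch only, so
$$\operatorname{Var}_\pi f\le\sum_v\pi(v)\big(f(v)-f(o)\big)^2\le\frac{n\mu}Z\sum_{\text{edges }uv}\big(f(u)-f(v)\big)^2 .$$
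The Dirichlet form of $P$ is the last sum divided by $2(R+1)Z$. The gap is therefore at least $1/(2(R+1)n\mu)$, and a reflection costs $\tilde O(\sqrt{n\mu})$ queries.

We can prepare $|\pi\rangle$ at the same cost. Start from the walk state of $o$ and measure the reflection. This succeeds with probability $\pi(o)\ge1/2$, and we repeat on failure.

**Shrinking the branches.** Start with $H$ equal to the root and $\mu=W$. Draw $O((W/\mu)\log(W/\delta))$ samples from $\pi$, and then add them and their ancestors to $H$. The labels already contain the answers for the ancestors, so this needs one more query per sample.

If a vertex outside $H$ has a subtree of mass more than $\mu/2$, each sample hits that subtree with probability at least $\mu/(4W)$. By a union bound, all such vertices join $H$ with probability at least $1-\delta$. We may then halve $\mu$.

This phase costs $\tilde O(W\sqrt{n/\mu})$ queries. We repeat it until $\mu\le\epsilon W$. The costs form a geometric series with sum $\tilde O(\sqrt{nW/\epsilon})$. Afterwards, each reflection or sample costs $\tilde O(\sqrt{n\epsilon W})$.

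**Part 1.** For a set $A$, the mass of $A\cap H$ is known, and
$$c(A\setminus H)=W\,\pi(A\setminus H)/\pi(o).$$
Estimate both probabilities within $\epsilon/8$, using $\tilde O(1/\epsilon)$ reflections. Their ratio is at most $1$ and $\pi(o)\ge1/2$, so the error in the ratio is at most $(\epsilon/4)/(3/8)\le\epsilon$.

**Part 2.** Output $H$ together with $O(\epsilon^{-1}\log(1/\delta))$ further samples. A set of mass at least $\epsilon W$ either meets $H$, or is hit by each sample with probability at least $\epsilon/2$. ∎

## B Relay: Query Bound

We split the state into parts $\chi_1,\dots,\chi_m$ and a remainder. The part $\chi_t$ knows too little about the key $x_{i_t}$ to pass round $t$, and the remainder is exponentially small in $m$.

*Proof of Lemma 6.* Defer all measurements. The algorithm applies unitaries $U_1,U_2,\dots$ to a state $\psi_0$. Each is a key query, a box query, or independent of the input. Let $K_\tau$ be the number of key queries among the first $\tau$ steps. We regard states as functions of the input, with norm $\|f\|^2=\mathbb E\,|f|^2$.

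For $1\le t\le m+1$, let $U^t_\tau$ be step $\tau$ with all box queries for rounds $t,\dots,m$ answered "no". Let $\psi^t(\tau)$ be the resulting state, so that $\psi^{m+1}$ is the true state. The operator $U^t_\tau$ depends only on the keys, $i_{<t}$ and $w_{<t}$. If it is not a key query, the only keys it depends on are $x_{i_1},\dots,x_{i_{t-1}}$.

For fixed indices and passwords, expand a state in Fourier characters of the key bits. Let $G_t$ multiply each character by $\min\{1,4d/L\}$, where $d$ is the number of bits of $x_{i_t}$ in the character. The indices are distinct, so $G_t$ commutes with $U^t_\tau$ unless step $\tau$ is a key query.

Put $J_1(0)=\psi_0$ and $J_1(\tau)=0$ for $\tau>0$. With $\xi_t(-1)=0$, define
$$
\begin{aligned}
\xi_t(\tau)&=U^t_\tau\,\xi_t(\tau-1)+J_t(\tau) &&(t\le m+1),\\
J_{t+1}(\tau)&=G_tJ_t(\tau)+[G_t,U^t_\tau]\,\xi_t(\tau-1) &&(t\le m),\\
\chi_t(\tau)&=(1-G_t)\,\xi_t(\tau) &&(t\le m).
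\end{aligned}
$$
Direct substitution gives
$$\chi_t(\tau)-U^t_\tau\,\chi_t(\tau-1)=J_t(\tau)-J_{t+1}(\tau).\tag{1}$$

Induction on $t$, and then on $\tau$, gives two properties of $J_t(\tau)$ and $\xi_t(\tau)$.

- They depend only on the keys, $i_{<t}$ and $w_{<t}$.
- They have degree at most $K_\tau$ in the bits of the keys other than $x_{i_1},\dots,x_{i_{t-1}}$.

For the second property, note that a key query raises this degree by at most one, while $G_t$ and the other steps $U^t_\tau$ do not raise it.

**Step 1: the remainder is small.** Given the keys, $i_{<t}$ and the passwords, the index $i_t$ is uniform over $g-t+1\ge g/2$ values. Let $f$ be $J_t(\tau)$ or $\xi_t(\tau)$. Each of its characters contains on average at most $2K/g$ bits of $x_{i_t}$. Since $\min\{1,4d/L\}^2\le4d/L$, Parseval's identity gives
$$\|G_tf\|\le\sqrt{\frac{8K}{gL}}\;\|f\|\le\frac{\|f\|}{40}.\tag{2}$$

Now let step $\tau$ be a key query, and let $\Pi_i$ project onto queries addressed to key $i$. Multiplication by $(-1)^{x_{i,b}}$ changes $d$ by one if $i=i_t$, and leaves it unchanged otherwise. Different queries $(i,b)$ lie in orthogonal subspaces. For $f=\xi_t(\tau-1)$, which is independent of $i_t$, we obtain
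$$\|[G_t,U^t_\tau]f\|\le\frac4L\|\Pi_{i_t}f\|\le\beta\|f\|,\qquad \beta=\frac6{L\sqrt g}.\tag{3}$$

By unitarity, $\|\xi_t(\tau)\|\le\sum_{\tau'\le\tau}\|J_t(\tau')\|$. Put
$$\lambda=\frac1{1+40\beta},\qquad A_t=\sum_\tau\lambda^{K_\tau}\|J_t(\tau)\|.$$
The key queries after step $\tau'$ have $K_\tau=K_{\tau'}+1,K_{\tau'}+2,\dots$ in turn. Hence (2) and (3) give
$$A_{t+1}\le\Big(\frac1{40}+\beta\sum_{j\ge1}\lambda^j\Big)A_t=\frac{A_t}{20}.$$
Since $A_1=1$ and $40\beta K\le0.02\,m$, we have for every $\tau$
$$\|\xi_{m+1}(\tau)\|\le\lambda^{-K}A_{m+1}\le\big(e^{0.02}/20\big)^m\le\frac1{19}.\tag{4}$$

**Step 2: $\chi_t$ cannot pass round $t$.** Let $\eta=4\cdot2^{-\ell/2}$, and write $\chi=\chi_t(\tau-1)$. We claim that for $u>t$,
$$\|(U^u_\tau-U^t_\tau)\chi\|\le\eta\|\chi\|.\tag{5}$$
The two operators differ only on two kinds of box query: those that contain the key $x_{i_t}$, and those that correctly name a password $w_r$ with $r\ge t$. In the second case $r$ is determined by the query. As $\chi$ is independent of $w_t,\dots,w_m$, its component of the second kind has norm at most $2^{-\ell/2}\|\chi\|$.

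For the first kind, fix all of the input except $y=x_{i_t}$. As a function of $y$, the state $\chi$ has degree less than $L/4$. By Hoeffding's inequality there are at most $2^Le^{-L/8}$ characters of such degree. Let $P_a$ project onto box queries containing the key $a$. Cauchy–Schwarz and Parseval, applied to the function $y\mapsto P_a\chi(y)$, give
$$|P_a\chi(a)|^2\le2^Le^{-L/8}\;\mathbb E_y|P_a\chi(y)|^2 .$$
Sum over $a$ and divide by $2^L$. The component of the first kind then has norm at most $e^{-L/16}\|\chi\|\le2^{-\ell/2}\|\chi\|$. A difference of unitaries has norm at most two, so (5) follows.

**Step 3: the parts add up to the state.** Let $\phi_u=\xi_u+\sum_{t<u}\chi_t$. Summing (1) over $t<u$ gives
$$\phi_u(\tau)-U^u_\tau\phi_u(\tau-1)=J_1(\tau)+\sum_{t<u}(U^t_\tau-U^u_\tau)\,\chi_t(\tau-1).$$
The last sum vanishes except at the $T$ box queries. Suppose that $\|\xi_t(\tau)\|\le3$ for all $t<u$ and all $\tau$. Then also $\|\chi_t(\tau)\|\le3$, and (5) gives
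$$\|\phi_u(\tau)-\psi^u(\tau)\|\le3\eta mT\le\frac1{20}.\tag{6}$$

The supposition holds by induction. We have $\|\xi_1\|=1$, and for $u\ge2$,
$$\xi_u=\phi_u-\phi_{u-1}+G_{u-1}\xi_{u-1}.$$
By (6) and (2), this has norm at most $2.1+3/40\le3$. So (6) holds for all $u\le m+1$.

Finally, let $P$ project onto the output being $w_m$. Every $\chi_t$ is independent of $w_m$, so $\|P\chi_t\|\le3\cdot2^{-\ell/2}$. At the last step, (4) and (6) give
$$\|P\psi^{m+1}\|\le\frac1{20}+\frac1{19}+3m\,2^{-\ell/2}\le\frac1{20}+\frac1{19}+\frac1{80}<\frac18 .$$
Squaring proves the lemma. ∎

## C Further Proof Details

Lemma 7 follows from the conversion of Las Vegas cost into a bound on the number of queries [BY23, BJY24]. We give that construction in full, because we also need to count box queries.

*Proof of Lemma 7.* Let $\mathcal H$ be the workspace, $\psi(\tau)$ the state after step $\tau$, and $\psi_{\rm out}$ the final state. Let $\Pi$ project onto non-null key queries. Let $\mathcal K$ be a direct sum of copies of $\Pi\mathcal H$, one for each key query $\tau$, and put
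$$v=\bigoplus_\tau\Pi\,\psi(\tau-1)\in\mathcal K .$$
Then $|v|^2$ is the key load.

Define a unitary $V$ on $\mathcal H\oplus\mathcal K$ as follows. First apply one key query to all of $\mathcal K$. Then run the algorithm on $\mathcal H$, replacing each key query by a swap of $\Pi\mathcal H$ with the corresponding summand of $\mathcal K$.

On input $\psi_0\oplus v$, each swap inserts the correctly queried component and restores the summand to its original value. Hence
$$V(\psi_0\oplus v)=\psi_{\rm out}\oplus v .$$

Now work on $(\mathbb C^K\otimes\mathcal H)\oplus\mathcal K$, and apply $V$ to $(|j\rangle\otimes\mathcal H)\oplus\mathcal K$ for $j=1,\dots,K$ in turn. With $|+\rangle$ the uniform state in $\mathbb C^K$, this maps
$$(|+\rangle\otimes\psi_0)\oplus\frac v{\sqrt K}\ \longmapsto\ (|+\rangle\otimes\psi_{\rm out})\oplus\frac v{\sqrt K}.$$
If we start from $|+\rangle\otimes\psi_0$ alone, we therefore end within $2|v|/\sqrt K$ of $|+\rangle\otimes\psi_{\rm out}$.

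The new algorithm makes $K$ key queries and $KT$ box queries. Lemma 6 and the triangle inequality give
$$\sqrt{2/3}-2\sqrt{\mathbb E|v|^2/K}\le1/8,$$
and so $\mathbb E|v|^2\ge K/10$. ∎
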